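\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fh}{\widehat f}
\newcommand{\ft}{\widetilde f}
\newcommand{\ise}{\mathrm{ISE}}
\newcommand{\cv}{\mathrm{CV}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Tuning of Nearest-Neighbor and Minimum Local Distance Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one rule for choosing both the number of subsets of the minimum local distance density
estimator and the number of neighbors of the classical nearest-neighbor density estimator. In any
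dimension and for every square-integrable density, the integrated squared error of the selected
estimate, divided by that of the best choice, tends to one in probability. The guarantee is also
uniform: among candidates $k\ge k_0$, the ratio is at most $1+k_0^{-c}$ with probability at least
$1-C\exp(-k_0^c)$, where $c$ and $C$ depend only on the dimension. No smoothness, boundedness or
tail condition is needed. An example shows that ordinary leave-one-out cross-validation lacks this
uniform property. The proof treats an accurate estimate as an approximately harmonic function.
\end{abstract}

\section{Introduction}
The nearest-neighbor (NN) estimator \cite{LQ} is one of the oldest nonparametric density
estimators. Garg, Tenorio and Willcox \cite{GTW} proposed a smoother relative, the minimum local
distance (MLD) estimator, which splits the sample into $k$ subsets and averages one
nearest-neighbor distance from each. They wanted a method that handles jumps, narrow modes and
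heavy tails without manual adjustment. Their experiments show that the best $k$ depends on the
density, and they located it by simulating from the true density. Our question is whether the data
alone can do as well.

For the NN estimator, good values of $k$ have been derived under smoothness and tail assumptions
\cite{FH,MR,ZL}, but they depend on unknown features of the density. Data-driven choices are much
better understood for estimators that are linear in the empirical measure. Least-squares
cross-validation \cite{Ru,Bo} was shown to be asymptotically optimal for kernel estimators by Hall
\cite{Ha}, and by Stone \cite{St} whenever the density and its one-dimensional marginals are
bounded. Finite-sample versions for bounded densities are given in \cite{LMR}. There are also results
for nearest-neighbor regression \cite{Li,Az}, which is linear in the responses. Hold-out and
$K$-fold rules \cite{RL} apply to nonlinear estimators, but they compete with estimates built from
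part of the sample, up to an additive remainder. We know of no analogue of Stone's theorem for a
nearest-neighbor density estimator, even for smooth densities.

Our starting point is an identity peculiar to the MLD estimator $\fh_k$. A sample point is at
distance zero from its own subset, so removing that subset multiplies the estimate at the point by
exactly $1-1/k$. If $k$ divides the sample size $N$, leave-one-subset-out cross-validation is
therefore
\begin{equation}\label{eq:cv}
\cv(k)=\int \fh_k^{\,2}-\frac2N\sum_{i=1}^N\Big(1-\frac1k\Big)\fh_k(X_i).
\end{equation}
This formula also makes sense for the NN estimator, where it differs from leave-one-out
cross-validation. We prove that minimizing it is asymptotically optimal for both estimators whenever
the integrated squared error is finite (Corollary~\ref{cor:all}). Behind this is a finite-sample
inequality with no additive remainder, whose constants depend on neither the density nor the sample
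size (Theorem~\ref{thm:main}).

The main obstacle is that a few neighborhoods of $k$ points might carry most of the error, in which
case no averaging would take place in \eqref{eq:cv}. We get around this as follows. The estimate
at $x$ is roughly an average of the density over a ball about $x$. So wherever the estimate is
accurate, it is roughly an average of itself. A maximum principle then forces it to spread over many
neighborhoods. Wherever it is inaccurate, the error is large enough to be detected.

Section~\ref{sec:theory} states the results, Section~\ref{sec:algo} gives the procedure,
Section~\ref{sec:ex} contains examples, and Section~\ref{sec:disc} discusses what remains open.
The proofs are in Appendix~\ref{sec:proofs}.

\section{Theoretical framework}\label{sec:theory}
Let $X_1,\dots,X_N$ be iid with distribution $P$ and density $f\in L^2(\R^d)$, and let $P_N$ be
their empirical measure. We write $P\phi=\int\phi\,dP$ and $\|\cdot\|$ for the $L^2$ norm. Volume is
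normalized so that the closed Euclidean ball $B(x,t)$ has volume $t^d$; this multiplies all losses
and criteria by one constant. For $3\le k\le N/2$, both estimators have the form
\[
\fh(x)=\fh_k(x)=p/\rho(x)^d .
\]
\begin{itemize}
\item \emph{NN.} Here $p=k/N$, and $\rho(x)$ is the $k$th smallest of the distances $|X_i-x|$.
A sample point counts as its own first neighbor.
\item \emph{MLD.} Choose $k$ disjoint subsets of $s=\lfloor N/k\rfloor$ points each, without looking
at the data. Let $D_j(x)$ be the distance from $x$ to the $j$th subset. Then $p=1/(s+1)$ and
$\rho^d=k^{-1}\sum_jD_j^d$. For $d=1$ this is the estimator of \cite{GTW}. For the $N-ks$ unused
points, the factor $1-1/k$ in \eqref{eq:cv} is replaced by $1$.
\end{itemize}
In both cases $k/(2N)\le p\le k/N$, and $\rho$ is $1$-Lipschitz and almost surely positive
everywhere. The loss is $\ise(k)=\|\fh_k-f\|^2$.

The letters $c,C$ denote positive constants that depend only on $d$, and $x\lesssim y$ means
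$x\le Cy$. Until Theorem~\ref{thm:main}, $k$ is fixed and larger than such a constant. Put
\[
L=k^a,\qquad R=L^b,\qquad V=\|f\|^2/k,\qquad \Lambda=\ise(k)+V .
\]
We first take $b=b(d)$ large. We then take $a=a(d)>0$ so small that each of the finitely many powers
$R^C$ below is at most $k^{1/100}$. An event holds \emph{with high probability} (whp) if it fails
with probability at most $Ce^{-cL}$. Polynomially many (in $k$) such events hold simultaneously whp.

\subsection{Regularity of the distance function}
Let $A_t\phi(x)$ be the average of $\phi$ over $B(x,t)$, and let $M\phi=\sup_tA_t|\phi|$. Let $r(x)$
be the smallest radius with $PB(x,r(x))=p/10$, and define the deterministic quantities
\[
F=p/r^d,\qquad H=\sup F,\qquad h=4H .
\]
The function $r$ is $1$-Lipschitz, and $pF\le100\|f\|^2$ by the Cauchy--Schwarz inequality, so
$\inf r>0$. Since $F\le10Mf$, the maximal inequality gives $\|F\|^2+PF\lesssim kV$.

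For NN, let $B_x=B(x,r_1(x))$ be the smallest ball about $x$ of probability $p$, and put
\[
F_1(x)=p/|B_x|,\qquad \ft(x)=P_NB_x/|B_x|,\qquad W_x(t)=(P_N-P)B(x,t).
\]
We call $x$ \emph{typical} for NN if
\begin{align*}
|W_x(t)|&\le pLk^{-1/2}&&\text{whenever } t\ge r(x)\text{ and }PB(x,t)\le2p,\\
|W_x(t)-W_x(r_1(x))|&\le pLk^{-3/4}&&\text{whenever }|PB(x,t)-p|\le2pLk^{-1/2}.
\end{align*}
We call $x$ typical for MLD if $PB(x,D_j(x))\le Lp$ for all $j$, and
\[
\sup_t\big|k^{-1}\#\{j:D_j(x)>t\}-(1-PB(x,t))^s\big|\le Lk^{-1/2}.
\]
Let $\cE$ be the random set of atypical points. Put $\Psi=\fh+Mf$ for MLD and $\Psi=\fh+Mf+\ft$
for NN. We measure the local error by
\[
\eta=|\fh-f|+\Psi\one_\cE .
\]

\begin{lemma}\label{lem:typ}
(i) Let $x$ be typical. For NN, $\rho(x)>r(x)$ and
\[
|p-PB(x,\rho(x))|\le pLk^{-1/2},\qquad |p-PB(x,\rho(x))-W_x(r_1(x))|\le pLk^{-3/4}.
\]
For MLD, the average of $D_j(x)^d$ over any $k/3$ or more subsets is at least $r(x)^d/2$. In both
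cases $\fh(x)\le2F(x)$. Consequently $f\le2F+\eta$ almost everywhere.

(ii) The event
$\Omega=\{\int_\cE\Psi^2+(P+P_N)(\Psi\one_\cE)\le V/k^2\}$
holds whp. On $\Omega$ we have $\|\eta\|^2\le2\,\ise(k)+2V/k^2$.
\end{lemma}

The next statement is a growth lemma of the kind used in the regularity theory of Krylov and Safonov
\cite{KS}. Related results for averages over balls of varying radius appear in \cite{HN,ABP}. We
need a version in which the radius is arbitrary, and we prove it directly.

\begin{lemma}\label{lem:growth}
There is $\kappa=\kappa(d)\in(0,1)$ with the following property. Let $v\ge0$ be continuous on
$B(z,14t)$. Suppose that for each $y\in B(z,4t)$ with $v(y)<1$ there is $\tau\in(0,10t]$ with
\[
A_\tau v(y)\le v(y)+\kappa\tau^2/t^2 .
\]
If $v\ge1$ on at least half the volume of $B(z,t)$, then $v\ge\kappa$ on all of $B(z,t)$.
\end{lemma}

Call a ball $B$ \emph{clean} if $\int_B\eta\le R^{-6d-6}p$. In clean balls the estimate has an
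approximate mean value property.

\begin{lemma}\label{lem:mean}
If $B(y,L\rho(y))$ is clean, then for some $\tau\in(0,L\rho(y)]$,
\[
A_\tau\fh(y)\ge\fh(y)\big(1-R^{-5}\tau^2/\rho(y)^2\big).
\]
For NN we can take $\tau\le2\rho(y)$, and there is also $\tau'\in(0,\rho(y)]$ with
$A_{\tau'}\fh(y)\le\fh(y)(1+R^{-5}\tau'^2/\rho(y)^2)$.
\end{lemma}

Together these lemmas show that large clean balls carry much probability, and that the NN estimate is
nearly constant near their centers.

\begin{prop}\label{prop:reg}
(i) Let $B(x,t_0)$ be clean, and put
\[
\ell=\min\Big\{R^2,\ \max_{y\in B(x,t_0)}\frac{t_0-|y-x|}{\rho(y)}\Big\}.
\]
If $\ell\ge L^{3/2}$, then $PB(x,t_0)\ge cp\ell^d$.

(ii) For NN, if $B(x,Rr(x))$ is clean and has probability at most $L^2R^dp$, then
$|\fh(y)-\fh(x)|\le L^{-3}F(x)$ for all $y\in B(x,42r(x))$.
\end{prop}

\begin{corollary}\label{cor:G}
For a small constant $c_0$, let $G$ be the deterministic set of $x$ such that
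$PB(x,tr(x))\ge c_0pt^d$ for $t=1/2$, $L^2$ and $R$. On $\Omega$,
\begin{equation}\label{eq:H}
\frac hN\lesssim\frac\Lambda R,\qquad\quad
\int_{G^c}F^2+P(F\one_{G^c})+\frac kN\sup_{G^c}F\lesssim R^C\Lambda .
\end{equation}
\end{corollary}

The first inequality takes the place of the boundedness assumed in earlier work. It holds for every
$f$, because a tall and narrow peak makes the loss large as well.

\subsection{The criterion and its properties}
Define $T_k$ by
\begin{equation}\label{eq:T}
\cv(k)+\|f\|^2=\ise(k)-2(P_N-P)(f\wedge h)-2T_k .
\end{equation}
The term involving $f\wedge h=\min(f,h)$ need not be small, but it nearly cancels when two
candidates are compared. The next result shows that $T_k$ is small relative to the loss.

\begin{prop}\label{prop:key}
The following bounds hold whp.
\begin{itemize}
\item[(i)] For NN, $|T_k|\lesssim\Lambda/L$ and $\ise(k)\gtrsim V$.
\item[(ii)] For MLD, $|T_k|\lesssim L^{d+2}\Lambda/\sqrt R$ and $\ise(k)\gtrsim L^{-8d}V$.
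\end{itemize}
\end{prop}

We can now state the main result.

\begin{thm}\label{thm:main}
There are $c,C>0$, depending only on $d$, such that the following holds for either estimator, every
density $f\in L^2(\R^d)$, and all $N$ and $k_0$ with $3\le k_0\le N/2$. With probability at least
$1-C\exp(-k_0^c)$, simultaneously for all $k,l\in[k_0,N/2]$,
\[
\cv(k)\le\cv(l)\quad\Longrightarrow\quad\ise(k)\le(1+k_0^{-c})\,\ise(l).
\]
In particular, every minimizer $\hat k$ of $\cv$ on this range then satisfies
\[
\ise(\hat k)\le(1+k_0^{-c})\min_{k_0\le k\le N/2}\ise(k).
\]
\end{thm}

The benchmark is the best $k$ for the sample actually observed. For a fixed density, the lower
cutoff can be dropped.

\begin{corollary}\label{cor:all}
Let $\hat k$ minimize $\cv$ over $3\le k\le N/2$. For either estimator and every density
$f\in L^2(\R^d)$, as $N\to\infty$,
\[
\frac{\ise(\hat k)}{\min_{3\le k\le N/2}\ise(k)}\to1
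\quad\text{and}\quad \ise(\hat k)\to0\qquad\text{in probability.}
\]
\end{corollary}

The assumption on $f$ cannot be weakened. Since $\fh_k\in L^2$ almost surely, every loss is infinite
when $f\notin L^2$.

\section{Self-tuned density estimator}\label{sec:algo}
Algorithm~\ref{alg} summarizes the procedure. It needs no pilot estimate, held-out sample or
refitting. Theorem~\ref{thm:main} compares all pairs of candidates, so it applies to any candidate
set $\mathcal K\subset[k_0,N/2]$, such as a grid of the values $N^{1-\alpha}$ used in \cite{GTW}. The
splits used for different $k$ may be related in any way.

\begin{algorithm}[h]
\caption{Choice of the number of subsets or neighbors.}\label{alg}
\begin{algorithmic}[1]
\For{$k\in\mathcal K$}
\State Form $\fh_k$ and compute $\int\fh_k^{\,2}$
\State Evaluate $\fh_k$ at $X_1,\dots,X_N$, keeping the zero distances
\State Compute $\cv(k)$ from \eqref{eq:cv}, giving weight $1$ to points that MLD does not use
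\EndFor
\State \Return $\fh_{\hat k}$, where $\hat k$ minimizes $\cv$
\end{algorithmic}
\end{algorithm}

The candidates, evaluation points and subsets can all be processed in parallel. For NN, one sort of
the distances to $x$ gives $\fh_k(x)$ for every $k$. Our results assume that the integral is exact.
For $d=1$ it has a closed form, because $\rho$ is piecewise linear.

\section{Examples}\label{sec:ex}
\begin{example}
Corollary~\ref{cor:all} covers the beta$(1,4)$, Gaussian mixture and Cauchy densities tested in
\cite{GTW}. It also covers the unbounded beta$(2/3,1)$ density, and the density proportional to
$1/[(2+|x|)\log^2(2+|x|)]$. The latter has no moment of positive order and violates the tail
condition of \cite{GTW}.
\end{example}

\begin{example}
Theorem~\ref{thm:main} is false for the NN estimator if $\cv$ is replaced by the leave-one-out score
$\int\fh_k^{\,2}-2N^{-1}\sum_i\fh_{k,-i}(X_i)$. Take $d=1$ and ordinary length. Let $\phi$ be the
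uniform density on $\{1-\delta\le|x|\le1\}$, with $\delta$ small and fixed. Let $f$ be $\phi/4$, plus
mass $1/N$ spread uniformly on $[3,3+1/N]$, plus the remaining mass spread uniformly on $[N,2N]$.
Put $k_0=\lfloor N/4-N^{2/3}\rfloor$, and let $n$ be the number of points in $[-1,1]$.

With probability tending to $1/e$, exactly one point lies near $3$ and $|n-N/4|<N^{2/3}$. On this
event $4\fh_k$ approaches, in $L^2$ and uniformly in $k$, the function
\[
g(x)=\frac1{2(1+|x|)}\ \ (k_0\le k\le n),\qquad g(x)=\frac1{2(2+|x-1|)}\ \ (k=n+1),
\]
and $g=0$ for $k\ge n+2$. The corresponding values of $\int g^2-2\int g\phi$ are $O(\delta)$,
$-1/8+O(\delta)$ and $0$. Thus $k=n+1$ beats every other candidate by a factor bounded away from one.
However, deleting a point of $[-1,1]$ sends its $(n+1)$th neighbor out to $[N,2N]$. The leave-one-out
score therefore tends to $1/64$ at $k=n+1$ and to $0$ at $k=n+2$, and the best candidate is missed.
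\end{example}

\section{Discussion and generalizations}\label{sec:disc}
The number of subsets or neighbors can be chosen from the data with no first-order loss, in any
dimension and for any density with finite loss. The factor $1-1/k$ is exact for MLD. For NN it is
justified by Proposition~\ref{prop:reg}(ii): when the loss is small enough for a correction of order
$1/k$ to matter, the estimate is locally flat on a set carrying most of $\int f^2$.

The exponent $c$ that our proof gives is small. We have not determined the best exponent, and we make
no numerical claims for moderate $N$. The theorem also compares only estimates within one family, so
it does not remove the tail bias of that family. The adaptive scheme of \cite{GTW} reduces this bias
by letting $k$ vary with $x$. Whether such a function $k(x)$ can be chosen with a similar guarantee
remains open.

\appendix
\section{Proofs}\label{sec:proofs}
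We use the inequalities of Bernstein, Hoeffding, Efron--Stein and Dvoretzky--Kiefer--Wolfowitz (DKW),
the boundedness of $M$ on $L^q$ for $q>1$, and the following three results.
\begin{itemize}
\item[(F1)] (\cite{GLZ}; see also \cite[Proposition 2.2]{LMR}.) Let $Z_1,\dots,Z_n$ be iid, and let $g$
be bounded and symmetric with $\Ex g(z,Z_1)=0$ for all $z$. With probability at least $1-Ce^{-L}$,
\[
\Big|\sum_{i\ne j}g(Z_i,Z_j)\Big|\lesssim Ln\sqrt{\Ex g(Z_1,Z_2)^2}
+L^{3/2}\sup_z\sqrt{n\Ex g(z,Z_1)^2}+L^2\sup|g| .
\]
\item[(F2)] (\cite[Lemma 3.1]{BT}.) If $\Ex Z=0$, then
$\Ex\exp(\lambda Z-\lambda^2Z^2/2)\le1+\lambda^2\Ex Z^2/2$. Hence, for independent centered $Z_i$ and
fixed $\lambda>0$, with probability at least $1-2e^{-L}$,
\[
\Big|\sum Z_i\Big|\le\frac\lambda2\sum(Z_i^2+\Ex Z_i^2)+\frac L\lambda .
\]
\item[(F3)] (\cite[Lemma 6.2]{GKKW}.) For every $y$, $P\{x:PB(x,|x-y|)\le p\}\le Cp$.
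\end{itemize}
We also note that
\begin{equation}\label{eq:trunc}
P(g-f\wedge h)^2\le4h\|g-f\|^2\qquad\text{if }0\le g\le2F .
\end{equation}
This is clear where $f\le h$. Where $f>h$ we have $g\le f/2$, so $(h-g)^2f\le hf^2\le4h(f-g)^2$.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:typ}:}
(i) For NN, the first condition shows that $B(x,r)$ contains fewer than $k$ points and that a ball of
probability $3p/2$ contains at least $k$. Thus $\rho>r$ and $PB(x,\rho)\le3p/2$. By the definition of
$\rho$,
\[
W_x(\rho-)\le p-PB(x,\rho)\le W_x(\rho),
\]
and the two bounds follow in turn from the two conditions. For MLD, $(1-p/10)^s\ge0.9$, so all but at
most $k/6$ of the $D_j$ exceed $r$. This proves the claim about averages. Finally, $f\le\fh+\eta$
everywhere, and $f\le Mf\le\eta$ almost everywhere on $\cE$.

(ii) Fix $x$. The variables $PB(x,|X_i-x|)$ are iid uniform. For NN, apply Bernstein's inequality to
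the balls whose probabilities are multiples of $1/N$ up to $2p$, and to the annuli between these and
$B_x$, and use monotonicity in between. For MLD, use the DKW inequality and
$(1-Lp)_+^s\le e^{-L/2}$. In both cases $x$ is typical whp. This remains true given $X_i=x$, since
each count then changes by at most one.

We also need the tail bounds
\begin{equation}\label{eq:tail}
\begin{split}
\Prob\{\fh(x)>\lambda Mf(x)\}&\le(k/\lambda)^k/k!,\\
\Prob\{\fh(x)>\lambda Mf(x)\mid X_i=x\}&\le(k/\lambda)^{k-1}/(k-1)! .
\end{split}
\end{equation}
They follow from $PB(x,t)\le t^dMf(x)$. For NN, the event forces $k$ of the $N$ uniform variables
below $p/\lambda$. For MLD, it forces $\sum_jPB(x,D_j)<kp/\lambda$, and the summands are independent
with densities at most $s$. For the conditional bound, discard one point or one subset.

So $\Psi(x)/Mf(x)$ has bounded fourth moment, with or without the conditioning; for $\ft$, use
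$\ft(x)\le Mf(x)P_NB_x/p$. By Cauchy--Schwarz and Fubini, the quantity defining $\Omega$ has mean at most
$Ce^{-cL}\|Mf\|^2$. Markov's inequality completes the proof. $\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:growth}:}
Take $z=0$ and $t=1$, and let $E=\{v\ge1\}\cap B(0,1)$. Let $\Phi(y)$ be $-|y|$, $-\log|y|$ or
$|y|^{2-d}$ for $d=1$, $d=2$ or $d\ge3$. Let $\Phi_2>\Phi_3$ be its values at radii $2$ and $3$. The
potential $w=\Phi*\one_E$ is continuous and at most $C$. It is at least $|E|\Phi_2$ for $|y|\le1$, and
at most $|E|\Phi_3$ for $|y|\ge4$. Since $|E|\ge1/2$, there is $\delta=\delta(d)>0$ such that
\[
\varphi(y)=w(y)-|E|(\Phi_2+\Phi_3)/2+\delta|y|^2
\]
satisfies $\varphi\ge\delta$ for $|y|\le1$ and $\varphi\le0$ for $4\le|y|\le14$.

The function $\Phi-A_1\Phi$ is integrable and vanishes outside the unit ball, and
\[
w(y)-A_\tau w(y)=\tau^2\int(\Phi-A_1\Phi)(u)\,\one_E(y-\tau u)\,du .
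\]
Also, $A_\tau$ increases $|y|^2$ by $d\tau^2/(d+2)\ge\tau^2/3$. Hence there is $\theta=\theta(d)\in(0,1)$
such that
\begin{equation}\label{eq:sub}
|E\cap B(y,\tau)|\le\theta\tau^d\quad\Longrightarrow\quad A_\tau\varphi(y)-\varphi(y)\ge\delta\tau^2/6 .
\end{equation}
Choose $\lambda=\lambda(d)>0$ with $\lambda\varphi\le\theta/2$ on $B(0,14)$, and choose
$\kappa<\min(\theta/200,\lambda\delta/6)$.

Suppose that $\lambda\varphi-v$ has a positive maximum on $B(0,14)$, attained at $y$. Then $|y|<4$ and
$v(y)<\theta/2$. For the radius $\tau$ in the hypothesis, $A_\tau v(y)\le\theta/2+100\kappa\le\theta$, so
\eqref{eq:sub} applies. Maximality then gives
\[
\lambda\delta\tau^2/6\le\lambda(A_\tau\varphi-\varphi)(y)\le(A_\tau v-v)(y)\le\kappa\tau^2,
\]
a contradiction. Thus $v\ge\lambda\varphi\ge\kappa$ on $B(0,1)$. $\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:mean}:}
Choose units with $\rho(y)=1$, and put $u=\fh/p=\rho^{-d}$ and $\gamma=R^{-6}$. For $t\le L$, the
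quantities $\int_{B(y,t)}u$ and $PB(y,t)/p$ differ by at most $\gamma^{d+1}$. The ball $B(y,\gamma)$
contains a typical point $y'$, since otherwise the integral of $\eta/p$ over it would be at least
$(\gamma/2)^d$.

For NN, the ball $B(y',\rho(y'))$ has probability $p(1+O(\gamma))$ and lies between $B(y,1-2\gamma)$ and
$B(y,1+2\gamma)$. Thus $A_{1+2\gamma}u(y)\ge1-C\gamma$ and $A_{1-2\gamma}u(y)\le1+C\gamma$, as required.

For MLD, hold the data fixed. Let $D$ and $D'$ be the distances from $y$ and $y'$ to a fresh sample of
size $s$, and put $q=\Prob(D>L)$. Since $|D-D'|\le\gamma$ and $y'$ is typical,
\[
\Ex(D\wedge L)^d\le\rho(y')^d+L^{d+1}k^{-1/2}+dL^{d-1}\gamma\le1+CL^d\gamma .
\]
Since $PB(y,D)$ is the minimum of $s$ uniform variables,
\[
\Ex\,PB(y,D\wedge L)=p\,[1-(1-PB(y,L))^{s+1}]\ge p(1-q).
\]
So $\Gamma(t)=\int_{B(y,t)}(1-u)$ satisfies $\Ex\Gamma(D\wedge L)\le q+CL^d\gamma$.

Suppose that the claim fails, so that $\Gamma(t)>R^{-5}t^{d+2}$ for all $t\in(0,L]$. If $\Gamma(L)\ge2$,
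then $q\le\Ex\Gamma(D\wedge L)/2$. Otherwise $PB(y,L)\ge p(L^d-3)$, and so
$q\le e^{-(L^d-3)/2}\le\gamma$. In either case $\Ex\Gamma(D\wedge L)\lesssim L^dR^{-6}$. On the other
hand, $u\le2^d$ on $B(y,1/2)$, so $PB(y,1/8)\le p/2$ and $\Prob(D>1/8)\ge1/2$. This gives
$\Ex\Gamma(D\wedge L)\gtrsim R^{-5}$, a contradiction when $b>d$. $\square$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:reg}:}
(i) Let the maximum be attained at $z$. Fix $\delta=\delta(d)>0$ with $2((1-\delta)^{-d}-1)<\kappa$, and
put $t=\delta\ell\rho(z)/14$. For $y\in B(z,14t)$ we have $t_0-|y-x|\ge(1-\delta)(t_0-|z-x|)$. Hence
$y\in B(x,t_0)$ and, by maximality, $\rho(y)\ge(1-\delta)\rho(z)$. Therefore
\[
v=2\big((1-\delta)^{-d}-\fh/\fh(z)\big)
\]
is nonnegative on $B(z,14t)$, and $v(z)<\kappa$.

Let $y\in B(z,4t)$ with $v(y)<1$. Then $\fh(y)>\fh(z)/2$, so $L\rho(y)\le2L\rho(z)\le10t$ and
$B(y,L\rho(y))$ is clean. Lemma~\ref{lem:mean} and $t\le R^2\rho(z)$ give $\tau\le10t$ with
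$A_\tau v(y)\le v(y)+CR^{-1}\tau^2/t^2$. As $v(z)<\kappa$, Lemma~\ref{lem:growth} shows that $v<1$ on
more than half of $B(z,t)$. Thus $\int_{B(z,t)}\fh\ge\fh(z)t^d/4\gtrsim p\ell^d$. Since the ball is clean,
the same lower bound holds for $f$.

(ii) We first record that, for both estimators,
\begin{equation}\label{eq:21}
\int_{B(x,r(x))}\eta\le p/20\quad\Longrightarrow\quad\rho(x)\le21r(x).
\end{equation}
Indeed, $\fh$ then has integral at least $p/20$ over this ball, so $\rho\le20r(x)$ somewhere in it.

Choose units with $r(x)=1$, and put $u=\fh/p$. By (i), $\ell\lesssim L^2R$, which is less than $R^2$.
Hence $\rho\gtrsim L^{-2}$ and $u\lesssim L^{2d}$ on $B(x,R/2)$. Let $\omega(t)$ be the oscillation of $u$
on $B(x,t)$. Suppose that $42\le t\le\sqrt R$ and $\omega(14t)\ge1/R$, and consider
\[
v_1=2(\max u-u)/\omega(14t),\qquad v_2=2(u-\min u)/\omega(14t),
\]
with the extrema taken over $B(x,14t)$. For $y\in B(x,4t)$, \eqref{eq:21} gives $\rho(y)\le5t$, so
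$B(y,L\rho(y))$ is clean. By Lemma~\ref{lem:mean}, each $v_i$ has a radius $\tau\le10t$ with
\[
A_\tau v_i(y)-v_i(y)\le CL^{2d+4}R^{-4}\tau^2\le\kappa\tau^2/t^2 .
\]
Since $v_1+v_2=2$, one of the two is at least $1$ on half of $B(x,t)$. Lemma~\ref{lem:growth} gives
$\omega(t)\le(1-\kappa/2)\omega(14t)$. Iterating, we get $\omega(42)\lesssim L^{2d}R^{-c}+1/R$, where $c$
does not depend on $b$. So $\omega(42)\le L^{-3}$ when $b$ is large. $\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:G}:}
Suppose that $B(x,Rr(x))$ is clean. By \eqref{eq:21}, $\fh\gtrsim F(x)$ on $B(x,r(x)/2)$, which gives the
condition for $t=1/2$. For $t=L^2$ and $t=R$, apply Proposition~\ref{prop:reg}(i) with $t_0=tr(x)$, where
$\ell\ge t/21$. So $x\in G$.

For $x\notin G$ we therefore have $\int_{B(x,Rr(x))}\eta>R^{-6d-6}p$. This gives $F(x)\le R^CM\eta(x)$
and, by Cauchy--Schwarz, $pF(x)\le R^C\|\eta\|^2$. Together with $f\le2F+\eta$ and $k/N\le2p$, these
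bounds prove the second part of \eqref{eq:H}. For $x\in G$, Cauchy--Schwarz on $B(x,Rr(x))$ gives
$pF(x)\lesssim R^{-d}\|f\|^2$. Thus $H/N\le2pH/k\lesssim R^{-d}V+R^C\Lambda/k\lesssim\Lambda/R$. $\square$

\medskip
The lower bounds on the loss use one more lemma.

\begin{lemma}\label{lem:hilbert}
Let $Y_1,\dots,Y_n$ be iid centered random elements of $L^2$ with $\|Y_i\|\le\sigma$ and
$n\Ex\langle Y_1,\phi\rangle^2\le\sigma^2$ for all unit vectors $\phi$. If
$w=n\Ex\|Y_1\|^2\ge L^3\sigma^2$, then for each fixed $g\in L^2$ we have $\|\sum Y_i-g\|^2\ge w/4$ whp.
\end{lemma}

\noindent\textbf{Proof:}
Let $Y_i'$ be the projection of $Y_i$ orthogonal to $g$. Then
\[
\Big\|\sum Y_i-g\Big\|^2\ge\sum_i\|Y_i'\|^2+\sum_{i\ne j}\langle Y_i',Y_j'\rangle .
\]
The first sum has mean at least $w-\sigma^2$ and terms at most $\sigma^2$, so it exceeds $w/2$ whp by
Bernstein's inequality. By (F1), the second is whp $O(L\sigma\sqrt w+L^2\sigma^2)=O(w/\sqrt L)$. $\square$

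\medskip\noindent\textbf{Proof of Proposition \ref{prop:key}(i):}
All bounds involving $\Lambda$ are understood on $\Omega$. Put $\xi=\fh-\ft$. From \eqref{eq:cv} and
\eqref{eq:T},
\begin{equation}\label{eq:dec}
\begin{split}
T_k={}&(P_N-P)\xi+k^{-1}P_N(F_1-\fh)\\
&+\big[(P_N-P)(\ft-F_1)-k^{-1}P_NF_1\big]+(P_N-P)(F_1-f\wedge h).
\end{split}
\end{equation}

\emph{Step 1: linearization.} This step is in the spirit of Bahadur's representation \cite{Ba}. Define
\[
f_*(x)=\sup_{t\ge r(x)}A_tf(x)\ge F(x)/10,\qquad \eta_*(x)=\sup_{t\ge r(x)}\big(A_t\eta^{3/2}(x)\big)^{2/3}.
\]
We claim that at every typical $x$,
\begin{equation}\label{eq:xi}
|\xi|\lesssim\frac{f_*}{L\sqrt k}+\eta_*,\qquad
F|\xi|\lesssim\frac{\sqrt k}{L^2}\Big(\frac{f_*^2}k+\eta_*^2\Big).
\end{equation}
Below, $F,r,\rho,f_*,\eta_*$ are evaluated at $x$. Let $U$ be the annulus between $B_x$ and $B(x,\rho)$.
We have
\[
\fh(x)-F_1(x)=\fh(x)(r_1^d-\rho^d)/r_1^d,\qquad \ft(x)-F_1(x)=W_x(r_1)/r_1^d .
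\]
Lemma~\ref{lem:typ}(i) therefore gives $P(U)\le pL/\sqrt k$ and
\begin{equation}\label{eq:ann}
|\xi(x)|\le r^{-d}\int_U|f(y)-\fh(x)|\,dy+FLk^{-3/4}.
\end{equation}
Put $\beta=\eta_*/F$, so that $\int_{B(x,tr)}\eta\le\beta pt^d$ for $t\ge1$. Suppose that $\beta$ is less
than a small constant. By \eqref{eq:21}, $B(x,2\rho)\subset B(x,42r)$ and $\fh\gtrsim F$ on $B(x,2\rho)$.
So $U'=U\cap B(x,2\rho)$ satisfies
\begin{equation}\label{eq:U}
F|U'|\lesssim P(U)+\int_{U'}\eta\lesssim p(L/\sqrt k+\beta).
\end{equation}
In particular $|U'|<r^d$. This forces $r_1\le2\rho$, that is, $U'=U$. Now \eqref{eq:ann} gives
\begin{equation}\label{eq:crude}
|\xi(x)|\lesssim FL/\sqrt k+\eta_* .
\end{equation}
This bound also holds when $\beta$ is not small, because $|\xi(x)|\le2F$. If $\beta>R/\sqrt k$ or
$f_*>L^2F$, then \eqref{eq:crude} implies \eqref{eq:xi}.

In the remaining case, the hypotheses of Proposition~\ref{prop:reg}(ii) hold. H\"older's inequality and
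\eqref{eq:U} give
\[
\int_U\eta\lesssim(|U|/r^d)^{1/3}\beta p\lesssim(R/\sqrt k)^{4/3}p\le pL^{-2}/\sqrt k .
\]
The first inequality in \eqref{eq:U} now yields $F|U|\lesssim pL/\sqrt k$. Hence the integral in
\eqref{eq:ann} is at most $\int_U\eta+L^{-3}F|U|\lesssim pL^{-2}/\sqrt k$. So
$|\xi(x)|\lesssim FL^{-2}/\sqrt k$, and \eqref{eq:xi} holds again.

At typical points we also have $|\ft-F_1|\le FL/\sqrt k$. Since $M$ is bounded on $L^2$ and $L^{4/3}$,
and $F_1\le Mf$, it follows that on $\Omega$,
\begin{equation}\label{eq:L2}
\|\ft-f\|^2\lesssim\ise(k)+V/L^2,\qquad\|F_1-f\|^2\lesssim L^2\Lambda .
\end{equation}

\emph{Step 2: the first two terms of \eqref{eq:dec}.} Partition $\R^d$ into the maximal dyadic cubes $Q$
with $\operatorname{diam}Q\le\inf_Qr$. Since $r$ is $1$-Lipschitz, $r\le4\operatorname{diam}Q$ on $Q$. For
$x\in Q$ we have $Q\subset B(x,r(x))$, $P(Q)\le p$ and $p\lesssim F(x)|Q|$. For $x,x'\in Q$ we have
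$f_*(x)\lesssim Mf(x')$ and $\eta_*(x)\lesssim(M\eta^{3/2}(x'))^{2/3}$. Put $\xi^\circ=\xi\one_{\cE^c}$ and
$m_Q=\sup_Q|\xi^\circ|$. By \eqref{eq:xi} and the maximal inequalities,
\begin{equation}\label{eq:cells}
\sum_Qp\,m_Q\lesssim\sqrt k\,\Lambda/L^2,\qquad\sum_Qp\sup_QF\lesssim kV .
\end{equation}

For $x\in Q$, both the typicality of $x$ and the value $\xi^\circ(x)$ are determined by the counts in the
balls $B(x,t)$, $t\ge r(x)$. All these balls contain $Q$. Condition on which points fall in $Q$ and on the
positions of the others. Then $\xi^\circ$ is a fixed function on $Q$, while the points in $Q$ are iid from
$P(\cdot\mid Q)$. Apply Hoeffding's inequality to these points, and Bernstein's inequality to their
number, whose mean is at most $k$. This gives
\[
|(P_N-P)(\xi^\circ\one_Q)|\le k^{-1/2}p\,m_QZ_Q,\qquad\Prob(Z_Q>z)\le Ce^{-cz}.
\]
By \eqref{eq:cells}, the cubes with $Z_Q\le L$ contribute $O(\Lambda/L)$. Since $m_Q\le2\sup_QF$, the
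contribution of the other cubes has mean at most $Ce^{-cL}kV$, so it is at most $V/k$ whp. The set $\cE$ is
controlled by $\Omega$. Hence $|(P_N-P)\xi|\lesssim\Lambda/L$.

A cube that contains a typical point has $P_N(Q)<p$. Thus \eqref{eq:cells} and $\Omega$ also give
$k^{-1}P_N|F_1-\fh|\lesssim L\Lambda/\sqrt k$.

\emph{Step 3: the last two terms.} Let $K(x,y)=\one\{y\in B_x\}/|B_x|\le H/p$. Its integral against $P$ in
either variable is $O(H)$; for the first variable this is (F3). Let $\bar K$ be $K$ centered in both
variables. Then
\[
(P_N-P)(\ft-F_1)=N^{-2}\sum_{i,j}\bar K(X_i,X_j).
\]
Since $K(x,x)=F_1(x)/p$, the diagonal contributes $k^{-1}P_NF_1+O(H/N)$. The integral of $K^2$ against $P$
in either variable is $O(H^2/p)$, and its double integral is $PF_1^2/p\lesssim HNV$. By (F1), applied to the
symmetrization of $\bar K$, and by \eqref{eq:H}, the bracket in \eqref{eq:dec} is whp
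\[
O\big(L^2\sqrt{HV/N}+L^2H/N\big)=O(L^2\Lambda/\sqrt R).
\]
The last term of \eqref{eq:dec} has the same bound, by Bernstein's inequality, \eqref{eq:trunc},
\eqref{eq:L2} and \eqref{eq:H}. This proves $|T_k|\lesssim\Lambda/L$.

\emph{Step 4: the lower bound.} If no outcome in $\Omega$ has $\ise(k)\le V$, there is nothing to prove.
Otherwise, evaluate \eqref{eq:H} and \eqref{eq:L2} at such an outcome. This gives the deterministic bounds
$H/N\lesssim V/R$ and $\|F_1\|\ge\|f\|/2$.

Let $Y_i=(K(\cdot,X_i)-F_1)/N$, so that $\sum Y_i=\ft-F_1$ and $N\Ex\|Y_1\|^2=(1-p)\|F_1\|^2/k\gtrsim V$.
Since $K(x,y)\le\min(H/p,|x-y|^{-d})$, we have $\|K(\cdot,y)\|^2\le2H/p$. Hence $\|Y_i\|^2\lesssim H/N$. For
a unit vector $\phi$, Cauchy--Schwarz gives
\[
N\Ex\langle Y_1,\phi\rangle^2\le\frac{2H}{Np}\,\Ex\int\phi(x)^2\one\{X_1\in B_x\}\,dx=\frac{2H}N .
\]
By Lemma~\ref{lem:hilbert}, $\|\ft-f\|^2\gtrsim V$ whp. Now \eqref{eq:L2} gives $\ise(k)\gtrsim V$. $\square$

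\medskip\noindent\textbf{Proof of Proposition \ref{prop:key}(ii):}
Put $y_j=D_j^d$. For a set $J$ of at least $k/3$ subsets, let $\bar y_J$ be the average of the $y_j$ over $J$,
and let $g_J=\min(p/\bar y_J,2F)$. Write $g$ and $\bar y$ when $J$ contains all subsets, and $g_{-j}$ when it
omits only the $j$th. Let $\nu=L^{2d}$ on $G$ and $\nu=k$ on $G^c$.

At a typical point of $G$ every $D_j$ is at most $L^2r$, because $PB(x,L^2r)>Lp$. So, by
Lemma~\ref{lem:typ}(i), at every typical point
\begin{equation}\label{eq:nu}
g_J=p/\bar y_J,\qquad|J|^{-1}\sum_{j\in J}y_j^2\le2\nu\,\bar y_J^{\,2}.
\end{equation}
For a set $I$ of subsets, let $\sum_I$ denote a sum over their sample points, and put
$\mathbb G_I\phi=\sum_I(\phi(X_i)-P\phi)$. If $X_i$ is typical and lies in subset $j$, then
$(1-1/k)\fh(X_i)=g_{-j}(X_i)$. Hence, on $\Omega$, $T_k=T'+T''+T'''+O(V/k^2)$, where
\[
T'=\frac sN\sum_jP(g_{-j}-g),\qquad T''=\frac1N\sum_j\mathbb G_{\{j\}}(g_{-j}-f\wedge h),
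\]
and $NT'''$ is the centered sum of $g-f\wedge h$ over the unused points.

\emph{Step 1: $T'$ and $T'''$.} Let $\epsilon_j=(y_j-\bar y)/((k-1)\bar y)$, so that $\sum_j\epsilon_j=0$. At
typical points,
\[
g_{-j}=g/(1-\epsilon_j)=g+g\epsilon_j+g_{-j}\epsilon_j^2 .
\]
By \eqref{eq:nu} and \eqref{eq:H}, $|T'|\lesssim(P(F\nu)+V)/k^2\lesssim R^C\Lambda/k$. The unused points are
independent of $g$, and $|g-f|\le\eta$. Bernstein's inequality, \eqref{eq:trunc} and \eqref{eq:H} give
$|T'''|\lesssim L\Lambda/\sqrt R$ whp.

\emph{Step 2: $T''$.} We use a randomized form of the halving argument of \cite{FV,BKZ}. Define the
deterministic number
\[
\Theta=P(F^2\nu)+L\sup(F^2\nu)/N+HV .
\]
Bernstein's inequality gives $P_N(F^2\nu)\lesssim\Theta$ whp. On $\Omega$ we have
$(P+P_N)(F^2\one_\cE)\lesssim\Theta/k^2$, and \eqref{eq:H} gives
\begin{equation}\label{eq:Theta}
\frac\Theta{Nk}\lesssim L^{2d}\frac{HV}N+\frac{\sup_{G^c}F}N\,P(F\one_{G^c})+L\frac{H^2}{N^2}
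\lesssim\frac{L^{2d}\Lambda^2}R .
\end{equation}

List the $k$ subsets in a uniformly random order, independent of the data. Halve the list recursively, as
evenly as possible, down to singletons. This produces fewer than $2k$ nodes $I$ below the root. Their sizes
are deterministic and sum to $O(k\log k)$. If $I$ has parent $I^+$, put $\Delta_I=g_{I^c}-g_{(I^+)^c}$, with
the convention $g_\emptyset=f\wedge h$. By telescoping, for every order,
\[
NT''=\sum_{\text{nodes }I}\mathbb G_I\Delta_I .
\]
Given the order, $\Delta_I$ is independent of the points in $I$. For the two children of the root, use
Bernstein's inequality. For the other nodes, use (F2) with $\lambda_I=k/(|I|\sqrt{s\Theta})$. Whp all the
resulting bounds hold:
\begin{align}
|\mathbb G_I\Delta_I|&\lesssim\sqrt{LN\,P\Delta_I^2}+Lh&&\text{(children of the root)},\label{eq:top}\\
|\mathbb G_I\Delta_I|&\lesssim\lambda_I\Big[\sum\nolimits_I\Delta_I(X_i)^2+s|I|\,P\Delta_I^2\Big]+L/\lambda_I
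&&\text{(other nodes)}.\label{eq:low}
\end{align}
By Markov's inequality, whp the data are such that these bounds hold for at least half of the orders. But
$T''$ does not depend on the order. So $N|T''|$ is at most a constant times the average, over orders, of the
sum of the right-hand sides. We write $\Ex'$ for this average.

Consider a node in \eqref{eq:low} and a typical $x$. Given $I$, its sibling $I'$ is a uniformly random subset
of $J=I^c$, of size at most $2|I|$. With $J'=J\setminus I'$,
\[
|\Delta_I|\le2F\,\frac{|\bar y_{J'}-\bar y_J|}{\bar y_J},\qquad
\bar y_{J'}-\bar y_J=-\frac1{|J'|}\sum_{j\in I'}(y_j-\bar y_J).
\]
The variance formula for sampling without replacement and \eqref{eq:nu} give
\[
\Ex'[\Delta_I(x)^2\mid I]\lesssim|I|\,k^{-2}F(x)^2\nu(x).
\]
On $\cE$ we use $|\Delta_I|\le2F$. Each subset belongs to $I$ with probability $|I|/k$, so the bracket in
\eqref{eq:low} has average $O(s|I|^2\Theta/k^2)$. The right-hand side of \eqref{eq:low} thus has average
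$O(L|I|\sqrt{s\Theta}/k)$, and these averages sum to $O(L^2\sqrt{s\Theta})$.

For a child $I$ of the root, the same computation gives $\Ex'P(g_{I^c}-g)^2\lesssim\Theta/k$. By
\eqref{eq:trunc}, $\Ex'P\Delta_I^2\lesssim\Theta/k+h\Lambda$. Altogether, by \eqref{eq:H} and \eqref{eq:Theta},
\[
|T''|\lesssim L^2\sqrt{\Theta/(Nk)}+\sqrt{Lh\Lambda/N}+Lh/N\lesssim L^{d+2}\Lambda/\sqrt R .
\]

\emph{Step 3: the lower bound.} As before, we may assume that some outcome in $\Omega$ has $\ise(k)\le V$. Then
\eqref{eq:H} and $f\le2F+\eta$ give the deterministic bounds $H/N\lesssim V/R$ and $\int_GF^2\gtrsim kV$. For
$x\in G$, let $r'(x)\in[r(x),L^2r(x)]$ be the largest radius with $PB(x,r'(x))\le Lp$. Define
\[
Z_j=k^{-1}\one_GF\,\big((D_j\wedge r')/r\big)^d,\qquad Y_j=Z_j-\Ex Z_j .
\]
On $G$ we have $\Prob(D_j\le r/2)\ge c$ and $\Prob(D_j>r)\ge0.9$. Hence
$k\Ex\|Y_1\|^2\gtrsim k^{-1}\int_GF^2\gtrsim V$. Also $\|Y_j\|^2\lesssim L^{4d}V/k$.

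Deleting a point $X_i$ from subset $j$ changes $Z_j$ only on the set $E_i=\{x\in G:|x-X_i|\le r'(x)\}$, and
there by at most $L^{2d}F/k$. On $E_i$ we have $F(x)\le\min(H,pL^{2d}|x-X_i|^{-d})$, so
$\int_{E_i}F^2\le2L^{2d}pH$. For a unit vector $\phi$ we have $\Ex\int_{E_i}\phi^2\le Lp$. The Efron--Stein and
Cauchy--Schwarz inequalities give
\[
k\Ex\langle Y_1,\phi\rangle^2\le ks\,(L^{2d}/k)^2\cdot2L^{2d}pH\cdot Lp\lesssim L^{6d+1}H/N\lesssim L^{6d+1}V/R .
\]
So Lemma~\ref{lem:hilbert} applies when $b$ is large. With $g_0=\one_GF^2/\max(f,L^{-2d}F)$, it gives
$\|\sum Z_j-g_0\|^2\gtrsim V$ whp.

At typical points of $G$ we have $\sum Z_j=F^2/\fh$ and $\fh\ge L^{-2d}F$, so
$|\sum Z_j-g_0|\le L^{4d}|\fh-f|$. On $\cE$ the difference is at most $L^{2d}F\lesssim L^{2d}\eta$. Hence
$V\lesssim L^{8d}\|\eta\|^2\lesssim L^{8d}(\ise(k)+V/k^2)$, which proves the claim. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}:}
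By increasing $C$, we may assume that $k_0$ is large. Write $h_k$ for the level $h$ belonging to $k$. Where
$f>h_k$, the bound $f\le2F+\eta$ gives $f\le2\eta$. Combine this with Lemma~\ref{lem:typ}(ii),
Corollary~\ref{cor:G} and Proposition~\ref{prop:key}, taking $b$ large. Outside an event of probability
$\sum_{k\ge k_0}C\exp(-ck^a)$, every $k\in[k_0,N/2]$ satisfies
\begin{equation}\label{eq:fin}
|T_k|+h_k/N\lesssim k_0^{-a}\,\ise(k),\qquad\int_{f>h_k}f^2\lesssim\ise(k).
\end{equation}

Put $\delta=k_0^{-a/3}$. With probability at least $1-Ce^{-c/\delta}$,
\begin{equation}\label{eq:level}
|(P_N-P)\{f>t\}|\le\delta\,P\{f>t\}+\delta^{-2}/N\qquad\text{for all }t .
\end{equation}
By the quantile transform, it suffices to check this for the empirical distribution function of $N$ uniform
variables. At $z_j=j\delta^{-2}/(4N)$, Bernstein's inequality shows that the deviation exceeds
$\delta z_j/2+\delta^{-2}/(4N)$ with probability at most $2e^{-c(j+1/\delta)}$. Sum over $j$, and use
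monotonicity between the $z_j$.

If $h_k\le h_l$, integrating \eqref{eq:level} over $t\in[h_k,h_l]$ and using \eqref{eq:fin} gives
\[
|(P_N-P)(f\wedge h_l-f\wedge h_k)|\le\delta\int_{f>h_k}f^2+\delta^{-2}h_l/N
\lesssim\delta\,[\ise(k)+\ise(l)].
\]
Thus, by \eqref{eq:T}, for all pairs $k,l$,
\[
\big|[\cv(k)-\cv(l)]-[\ise(k)-\ise(l)]\big|\le C\delta\,[\ise(k)+\ise(l)].
\]
If $\cv(k)\le\cv(l)$, it follows that $\ise(k)\le\ise(l)(1+C\delta)/(1-C\delta)$. This proves the theorem with
exponent $a/4$. $\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:all}:}
Fix $k\ge3$, and let $\Gamma_k$ be a sum of $k$ independent standard exponential variables. At a Lebesgue
point $x$ of $f$, the Poisson limit theorem shows that $\fh_k(x)$ converges in distribution to
$kf(x)/\Gamma_k$, for both estimators. Given $X_i=x$, where $X_i$ is a point that the estimator uses, the
limit is $kf(x)/\Gamma_{k-1}$. The limits at two distinct points are independent.

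Replace $\fh_k$ by $\min(\fh_k,\lambda Mf,\lambda)$ in the quantities $\int\fh_k^{\,2}$, $P\fh_k$ and
$P_N\fh_k$. By dominated convergence, their means then converge and their variances tend to zero. By
\eqref{eq:tail} and $Mf\in L^2$, the mean truncation errors tend to zero as $\lambda\to\infty$, uniformly in
$N$. So the three original quantities converge in probability to $\|f\|^2$ times $k^2/((k-1)(k-2))$,
$k/(k-1)$ and $k/(k-2)$, respectively. The fewer than $k$ unused points are negligible. Therefore
\[
\frac{\ise(k)}{\|f\|^2}\to\frac{k+2}{(k-1)(k-2)},\qquad
1+\frac{\cv(k)}{\|f\|^2}\to\frac k{(k-1)(k-2)}.
\]
Both limits decrease strictly to zero in $k$. For each fixed $k_0$, it follows that with probability tending
to one, neither $\ise$ nor $\cv$ is minimized below $k_0$. Apply Theorem~\ref{thm:main} and let
$k_0\to\infty$. This gives the first claim, and the second follows from $\min_k\ise(k)\le\ise(k_0)$.
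$\square$

\end{document}
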